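# The Time Cost of Replacing a Spectrometer by a Single Detector

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single photon counter behind programmable filters can stand in for a detector array when the sample is a mixture of $n$ species with known spectra. We ask how much longer it must measure in order to reproduce the full spectrum, shot noise included. We work in the Poisson model, with no read noise, no cost for switching filters, and a known bound on the total emission rate. Suppose an ideal spectrometer collects at most $T\ge1$ photons on average. We show that adaptively chosen binary filters reproduce the joint distribution of its counts, for every unknown mixture and to any fixed accuracy in total variation, with a slowdown of order $n\min(T,\sqrt n)$ up to logarithms in $n$ and $T$. This bound depends neither on the number of frequency bins nor on the shapes of the spectra. For accuracy $1/10$ and large $n$ and $T$, we construct spectra for which it is optimal up to logarithms. If each emission rate is known in advance to within a factor of two, a slowdown of order $n$ suffices, again up to logarithms.

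**Keywords:** Raman spectroscopy, compressive detection, binary filters, adaptive measurement, comparison of experiments, Bernoulli factory

## 1. INTRODUCTION

Chemical imaging often requires a decision about a sample from very few photons. At such light levels the read noise of a detector array can overwhelm the signal. Compressive detection avoids this noise by sending selected frequencies to one photon counter, and it has distinguished chemical species from about ten photons [1].

Buzzard and Lucier [2] gave a mathematical formulation of this method. For a mixture of $n$ known species, they chose filters and exposure times to minimize the mean squared error in the estimated emission rates, and they showed that optimal filters can be taken nearly binary. Their filters depend on the rates being estimated, and they left optimization over unknown rates as an open question. They also observed that a full spectrum without read noise would be more accurate than their filtered measurements.

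In this paper we quantify the advantage of such an ideal spectrometer when neither the mixture nor the eventual use of the data is known. We ask the single detector to *emulate* the spectrometer, that is, to output a count for each of the $N$ frequency bins with nearly the correct joint distribution. Any estimator, classifier or confidence region built for full spectra can then be applied to the output. Let $T$ bound the mean number of photons that the spectrometer collects, and call the ratio of the two measurement times the *slowdown*. Scanning the bins one at a time gives slowdown $N$.

Our main results are as follows. We fix the accuracy at $1/10$ and suppress logarithmic factors in $n$ and $T$.

1. For all spectra, adaptive binary filters achieve slowdown $n\min(T,\sqrt n)$. For all large $n$ and $T$, there are spectra with $N\le n^4$ for which no strategy does better. Thus the worst-case slowdown is $n^{3/2}$ once $T\ge\sqrt n$.
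2. If each rate is known to within a factor of two, slowdown $n$ suffices. For positive rates and sufficiently large $T$, this is optimal for *every* set of linearly independent spectra.
3. Filters chosen in advance can require slowdown $nT$, for large $n$ and $T$ with $T\le e^{c\sqrt n}$. Hence feedback is essential to the first result.

The precise statements are Theorems 4.1 and 5.1.

Earlier analyses of compressive detection treat one task at a time. They include Cramér–Rao bounds for proportions, with the effect of a mismatched design mixture [3], Bhattacharyya bounds for classification [4], and binary codes that maximize Fisher information at a given parameter value [5]. Our comparison covers all tasks with bounded loss and is Le Cam's notion of deficiency [6].

The closest mathematical work concerns inference from one-bit messages. Acharya, Canonne and Tyagi [7] introduced the approach of simulating samples and then applying standard inference. They showed that exact simulation of one sample from an arbitrary distribution on $N$ symbols takes order $N$ messages on average, which corresponds to scanning. Pensia, Jog and Loh [8] showed that a test between two known distributions loses only a logarithmic factor (see also [9]), whereas a test among $n$ distributions can require order $n$ messages. We know of no earlier emulation result for general mixtures whose slowdown is independent of $N$ and grows only logarithmically in $T$.

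Our results concern orders of growth. The constants are large, and we do not charge for the many filter changes that our strategies make.

## 2. PROBLEM FORMULATION

We use the model of [2]. The spectra are the columns of a nonnegative $N\times n$ matrix $P$, and each column sums to 1. We delete any zero rows and write $p_i^T$ for row $i$. The columns need not be linearly independent unless we say so. If $\Lambda$ is the vector of emission rates, then photons reach the bins as independent Poisson processes with rates $\mu=P\Lambda$. We assume a known bound on the total rate and choose the unit of time so that $\Lambda$ lies in
$$\Delta=\Big\{\Lambda\ge0:\ \sum_j\Lambda_j\le1\Big\}.$$
In time $T$, the ideal spectrometer records independent Poisson counts with means $T\mu_i$. We denote their joint law by $Q_{T\mu}$.

A *filter* is a vector $f\in[0,1]^N$. Using it for time $s$ gives a Poisson count with mean $s\,f\cdot\mu$. A *strategy with time $t$* draws a random seed and then uses finitely many filters $f_1,f_2,\dots$ for durations $t_1,t_2,\dots$. Each choice may depend on the seed and the earlier counts, and $\sum_s t_s\le t$ whatever the counts are. The *record* $Y$ consists of the seed and the counts, and the output is a function of $Y$. A strategy is *nonadaptive* if its filters and durations depend only on the seed. The designs of [2] are nonadaptive.

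Every strategy can be carried out with binary filters in the same time. Indeed, $f=\int_0^1\mathbf 1_{\{f>y\}}\,dy$ is a finite convex combination of binary filters. We use each of them for its share of the duration and add the counts.

**Problem 1:** Given $P$, $T$, $\varepsilon$ and a set $\mathcal K\subset\Delta$, find the infimum $t_\varepsilon(P,T,\mathcal K)$ of the times of strategies whose output law is within $\varepsilon$ of $Q_{TP\Lambda}$ in total variation for every $\Lambda\in\mathcal K$.

Such a strategy is said to *emulate with accuracy $\varepsilon$ on $\mathcal K$*. Throughout, $T\ge1$, $0<\varepsilon\le1/2$, and
$$\tau=T/\varepsilon,\qquad L=\log(en\tau).$$
The letters $c$ and $C$ denote positive absolute constants, and $\mu(A)=\sum_{i\in A}\mu_i$.

For nonnegative vectors $\mu$ and $\nu$, put $h_i=(\sqrt{\mu_i}-\sqrt{\nu_i})^2$ and $h(\mu,\nu)=\sum_i h_i$. Then
$$\mu_i\le2\nu_i+2h_i,\qquad \nu_i\le2\mu_i+2h_i.\tag{1}$$
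The Hellinger affinity of Poisson laws and the usual coupling give, respectively, the two bounds
$$1-e^{-Th(\mu,\nu)/2}\le \mathrm{TV}(Q_{T\mu},Q_{T\nu})\le T\|\mu-\nu\|_1.\tag{2}$$

## 3. REFORMULATION

Since $\mu$ lies in a space of dimension at most $n$, the rate in one narrow bin can be written as a signed combination of the rates passed by wide filters. In this section we turn such combinations into synthetic photons.

A *reading* is a finite sum $\xi=\sum_j a_jZ_j$, where $|a_j|\le1$ and the $Z_j$ are independent Poisson variables whose means sum to at most 1. If $\xi$ has mean $\rho$ and variance $v$, then for $B>0$ and $0\le s\le1$,
$$E\xi^2\le2v,\qquad E\xi^+\le1,\qquad E(\xi-B)^+\le3e^{-B},\qquad Ee^{-s\xi}\le e^{-s\rho+s^2v}.\tag{3}$$
The first bound holds because $\rho^2\le v$ by Cauchy–Schwarz. The next two follow from $\xi\le\sum_j Z_j$ and $x\le e^{x-1}$. The last follows from $e^x\le1+x+x^2$ for $|x|\le1$.

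**Lemma 3.1.** *Let $A$ be a set of bins and $g\in[-1,1]^A$. There is a fixed sequence of filters, of total duration at most $4+\log_2n$, that for every $\Lambda\in\Delta$ yields a reading with mean $\sum_{l\in A}g_l\mu_l$ and variance at most $\sum_{l\in A}(2g_l^2+1/n)\mu_l$.*

*Proof.* We split the coefficients into dyadic ranges, in the spirit of [8, 9]. Let $J=\lceil\frac12\log_2n\rceil$. Let $|a(l)|$ be the least element of $\{1,\frac12,\dots,2^{-J}\}$ that is at least $|g_l|$, and give $a(l)$ the sign of $g_l$ (positive if $g_l=0$). For each of the $2(J+1)$ possible values $a$, use for unit time the filter equal to $g_l/a$ where $a(l)=a$ and zero elsewhere. Multiply the count by $a$, and sum over $a$.

The filters have disjoint supports, so the sum is a reading, and it has the stated mean. Its variance is $\sum_l a(l)g_l\mu_l$, and $a(l)g_l\le\max(2g_l^2,4^{-J})$. ∎

Next we need an event whose probability is nearly proportional to the mean of a reading. This is an approximate Bernoulli factory [10, 11]. Fix $B>0$, choose $x$ uniformly in $[-B,0]$, and let $S_j$ be the sum of $j$ independent copies of $\xi$. The *barrier test* stops at the first $j\ge1$ with $x+S_j\notin(0,B)$, and it accepts if $x+S_j\ge B$. Our analysis adapts the duality between absorbed and reflected walks [12] and the moment identities for loss rates in finite buffers [13].

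**Lemma 3.2.** *Let $\xi$ be a reading with mean $\rho\ge0$ and variance $v$. The barrier test uses at most two readings on average, and its acceptance probability $\alpha$ satisfies*
$$|B\alpha-\rho|\le v/B+3e^{-B}.$$
*If $v\le K\rho$ with $K\ge1$, then also $|B\alpha-\rho|\le4e^{-B/K}$.*

*Proof.* The probability of using more than $j\ge1$ readings is
$$\frac1B\int_{-B}^0\Pr\big(x+S_1,\dots,x+S_j\in(0,B)\big)\,dx.$$
Substitute $y=x+S_j$ and reverse the order of the increments. The integral is then at most the integral, over $y\in(0,B)$, of the probability that a walk from $y$ with increments $-\xi$ first leaves $(0,B)$ at step $j$. These events are disjoint for different $j$. Summing over $j\ge1$ shows that the mean number of readings is at most $1+B/B=2$.

For $0<x<B$, let $\phi(x)$ be the probability that the walk from $x$ with increments $\xi$ first leaves $(0,B)$ at the top. Set $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[B,\infty)$. Coupling walks with the same increments shows that $\phi$ is nondecreasing. Hence it agrees almost everywhere with the distribution function of a variable $W\in[0,B]$, which we take independent of $\xi$.

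The function $D(x)=E\phi(x+\xi)-\phi(x)$ vanishes on $(0,B)$, is nonnegative for $x\le0$, and is nonpositive for $x\ge B$. Put
$$a=\int_{-\infty}^0D,\qquad a'=-\int_B^\infty D.$$
For $x\le0$ we have $D(x)\le\Pr(\xi>-x)$. Since $B\alpha=\int_{-B}^0D$, the bounds (3) give
$$a\le1,\qquad 0\le a-B\alpha\le3e^{-B}.\tag{4}$$

Almost everywhere, $D(x)=\Pr(W-\xi\le x)-\Pr(W\le x)$. Since $\xi$ has all exponential moments, Fubini's theorem gives
$$\int G'(x)D(x)\,dx=E\big[G(W)-G(W-\xi)\big]$$
for each of the three functions $G$ that follow.

Taking $G(x)=x$ gives $a-a'=\rho$. Taking $G(x)=x^2/2$ gives
$$-Ba'\ge\int xD(x)\,dx=\rho\,EW-\tfrac12E\xi^2\ge-v,$$
so $0\le a'\le v/B$. If $v\le K\rho$, then $Ee^{-\xi/K}\le1$ by (3), and taking $G(x)=Ke^{x/K}$ gives
$$a-e^{B/K}a'\ge\int e^{x/K}D(x)\,dx=K\,Ee^{W/K}\big(1-Ee^{-\xi/K}\big)\ge0.$$
In this case $a'\le e^{-B/K}$. Both claims now follow from (4) and $a=\rho+a'$. ∎

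**Theorem 3.3.** *Suppose that for each bin $i$ we can take independent readings with mean $\mu_i/\gamma_i$ and variance $q_i/\gamma_i$, where the $\gamma_i>0$ are known. Let $\Gamma\ge\max(1,\sum_i\gamma_i)$, $K\ge1$, $\beta\ge0$, and*
$$B=8\tau\beta+K\log(32\tau\Gamma).$$
*There is a procedure using at most $8\tau\Gamma B$ readings whose output law is within $\varepsilon/2$ of $Q_{T\mu}$ whenever*
$$\sum_{i:\ q_i>K\mu_i}q_i\le\beta.\tag{5}$$

*Proof.* Independently for each $i$, draw a Poisson number with mean $TB\gamma_i$. Run that many barrier tests on the readings for bin $i$, and output the number accepted. By thinning, the outputs are independent Poisson variables with means $T\tilde\mu_i$, where $\tilde\mu_i=\gamma_iB\alpha_i$. Lemma 3.2 and (5) give
$$T\|\tilde\mu-\mu\|_1\le T\beta/B+4T\Gamma e^{-B/K}\le\varepsilon/4.$$
The mean number of readings is at most $2T\Gamma B$. We stop with an arbitrary output if more than $8\tau\Gamma B$ would be needed. By Markov's inequality this has probability at most $\varepsilon/4$. Now apply (2). ∎

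It therefore suffices to solve the following design problem.

**Problem 2:** Find readings for the bins such that $\Gamma$ is close to $n$, and (5) holds with $K$ bounded and $\beta$ small.

## 4. EMULATION WITH BINARY FILTERS

For $\Lambda^0\in\Delta$ and $\kappa\ge1$, we write $[\Lambda^0/\kappa,\Lambda^0]$ for the set of $\Lambda$ lying between these two vectors in each coordinate.

**Theorem 4.1.** *For every $N\times n$ matrix of spectra $P$, the following bounds are attained with binary filters.*

*(a) For an unknown mixture,*
$$t_\varepsilon(P,T,\Delta)\le C\,n\tau\min(\tau,\sqrt n)\,L^4.$$

*(b) For $\Lambda^0\in\Delta$ and $\kappa\ge1$,*
$$t_\varepsilon\big(P,T,[\Lambda^0/\kappa,\Lambda^0]\big)\le C\kappa\,n\tau L^3.$$

*(c) A nonadaptive strategy emulates with accuracy $\varepsilon$ on $\Delta$ in time $Cn^2\tau^2\log(en)$.*

For (a), we first find a pilot estimate $\nu$ with $h(\mu,\nu)\le\eta$, which takes time about $n^2/\eta$. From the pilot we solve Problem 2 with $\beta$ about $\eta$, so that emulation takes time about $n\tau^2\eta$. The two costs balance at $\eta=\sqrt n/\tau$.

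Both stages use the following version of Lewis's change of density [14]. Its proof is a determinant argument of the kind used in the Kiefer–Wolfowitz theorem [15].

**Lemma 4.2.** *Let $A$ be a nonempty set of bins, and let $\pi\ge0$ satisfy $\pi(A)\le1/2$. There are a strictly positive probability vector $w\ge\pi$ on $A$ and a symmetric matrix $(g_{il})_{i,l\in A}$ such that, for all $\mu=P\Lambda$,*
$$|g_{il}|\le1,\qquad \sum_{i\in A} w_ig_{il}^2\le\frac1{2n},\qquad \sum_{l\in A}g_{il}\mu_l=\frac{\mu_i}{2nw_i}.\tag{6}$$

*Proof.* Let $V$ be the span of the $p_i$ with $i\in A$, and regard $H(w)=\sum_{i\in A}p_ip_i^T/w_i$ as an operator on $V$. Minimize $\log\det H(w)$ over strictly positive probability vectors $w\ge\pi$. A minimizer exists because the determinant tends to infinity when any $w_i$ tends to zero.

At the minimizer, put $d_i=p_i^TH^{-1}p_i/w_i^2$. The partial derivatives of the objective are $-d_i$, and $\sum_i w_id_i=\dim V\le n$. Moving toward $\pi+(1-\pi(A))\mathbf e_l$ cannot decrease the objective, so
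$$\tfrac12d_l\le\sum_i\pi_id_i+(1-\pi(A))d_l\le\sum_iw_id_i\le n.$$
Define $g_{il}=p_i^TH^{-1}p_l/(2nw_iw_l)$. Then $|g_{il}|\le\sqrt{d_id_l}/(2n)\le1$, and $\sum_iw_ig_{il}^2=d_l/(4n^2)\le1/(2n)$. Finally, $\sum_lg_{il}p_l=p_i/(2nw_i)$, and we take the inner product with $\Lambda$. ∎

Given $0<\eta\le1$ and a vector $\nu\ge0$ of total mass at most 4, we divide the bins into *layers*. Let $A_1$ be the set of all bins. If $A_r$ is nonempty, put $M_r=\max(\nu(A_r),\eta)$ and apply Lemma 4.2 on $A_r$ with $\pi=\nu/(2M_r)$, obtaining $w^r$ and $g^r$. Set
$$G_r=\begin{cases}A_r,&\nu(A_r)\le\eta,\\ \{i\in A_r:\ M_rw_i^r\le2\nu_i\},&\nu(A_r)>\eta,\end{cases}\qquad A_{r+1}=A_r\setminus G_r.$$
In the second case $\nu(A_{r+1})\le\nu(A_r)/2$. Hence the layers $G_r$ partition the bins, and their number is at most
$$R=4+\log_2(1/\eta).$$

For $i\in A_r$, let $\xi_i^r$ be the reading that Lemma 3.1 produces from row $i$ of $g^r$. Its mean is $\mu_i/(2nw_i^r)$. Put $q_i^r=2nw_i^r\operatorname{Var}\xi_i^r$ and $c_{il}^r=4n(g_{il}^r)^2+2$. The matrix $c^r$ is symmetric, and Lemma 3.1 and (6) give
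$$q_i^r\le w_i^r\sum_{l\in A_r}c_{il}^r\mu_l,\qquad \sum_{i\in A_r}w_i^rc_{il}^r\le4.\tag{7}$$
To a bin $i\in G_r$ we assign the reading $\xi_i^r$ and the numbers
$$\gamma_i=2nw_i^r,\qquad q_i=q_i^r,\qquad \omega_i=M_rw_i^r.$$
Thus we may take $\Gamma=2nR$ in Theorem 3.3.

**Lemma 4.3.** *If $h(\mu,\nu)\le\eta$, then*
$$\sum_{i\in A_r}q_i^r\le16M_r\quad\text{for each }r,\qquad \sum_i(\omega_i-4\mu_i)^+\le5\eta,\tag{8}$$
*and (5) holds with $K=128$ and $\beta=56R\eta$.*

*Proof.* By (1), $\mu(A_r)\le2\nu(A_r)+2\eta\le4M_r$, so (7) gives the first bound. We have $\omega_i\le2\nu_i$ except possibly on a last layer of $\omega$-mass $\eta$. Also $2\nu_i-4\mu_i\le4h_i$. This gives the second bound.

On $A_r$ we have $\mu_l\le2\nu_l+2h_l\le4M_rw_l^r+2h_l$. Hence (7) implies, for $i\in G_r$,
$$q_i\le16\omega_i+2w_i^r\sum_{l\in A_r}c_{il}^rh_l.$$
The last term sums to at most $8\eta$ over each layer. Combining this with (8) and $R\ge4$, we get
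$$\sum_i(q_i-64\mu_i)^+\le8R\eta+80\eta\le28R\eta.$$
Finally, $q_i>128\mu_i$ implies $q_i\le2(q_i-64\mu_i)$. ∎

The same readings can be used to improve the pilot.

**Lemma 4.4.** *Let $\eta<1$ be a power of $1/2$, and let $R=4+\log_2(1/\eta)$. There is a strategy with time $Cn^2\eta^{-1}R^2\log(R/\varepsilon)\log(en)$ that outputs a vector $\nu\ge0$ of mass at most 4. For every $\Lambda\in\Delta$, this vector satisfies $h(\mu,\nu)\le\eta$ with probability at least $1-\varepsilon/2$.*

*Proof.* We start from $\nu=0$, for which $h(\mu,\nu)\le1$, and halve the error bound repeatedly. Suppose $h(\mu,\nu)\le\eta'$ with $\eta<\eta'\le1$. Form the layers for $\nu$ and $\eta'$, and write $\|x\|_\omega^2=\sum_i x_i^2/\omega_i$.

Fix a layer and omit the superscript $r$. Draw $l\in A_r$ with probability $w_l$, take the reading $\xi_l$, and put
$$X_i=4n^2w_ig_{il}\xi_l\qquad(i\in G_r).$$
By (6), $EX_i=\mu_i$. By (6), (3) and (8),
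$$E\sum_{i\in G_r}\frac{X_i^2}{\omega_i}\le\frac{8n^3}{M_r}\sum_{l\in A_r}w_lE\xi_l^2\le\frac{8n^2}{M_r}\sum_{l\in A_r}q_l^r\le128n^2.\tag{9}$$
Averaging $m$ independent copies in each layer gives a vector $\hat\mu$ with $E\|\hat\mu-\mu\|_\omega^2\le128n^2R/m$. With $m=\lceil Cn^2R/\eta'\rceil$, the distance $\|\hat\mu-\mu\|_\omega$ is at most $r_0=\sqrt{\eta'}/30$ with probability at least $3/4$.

We now use the standard median device [16]. Form $\lceil8\log(2R/\varepsilon)\rceil$ independent estimates, and select one that is within $2r_0$ of more than half of them. By Hoeffding's inequality, with probability at least $1-\varepsilon/(2R)$, more than half are within $r_0$ of $\mu$. In that event a selection exists, and any selection $\hat\mu$ satisfies $\|\hat\mu-\mu\|_\omega\le3r_0=\sqrt{\eta'}/10$.

Let $\nu'$ be the positive part of $\hat\mu$, and let $U=\{i:\omega_i>8\mu_i\}$. By (8), $\omega(U)\le10\eta'$. Bound $(\sqrt{\nu_i'}-\sqrt{\mu_i})^2$ by $|\hat\mu_i-\mu_i|$ on $U$, and by $(\hat\mu_i-\mu_i)^2/\mu_i$ off $U$. Cauchy–Schwarz then gives
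$$h(\mu,\nu')\le\sqrt{10\eta'}\,\|\hat\mu-\mu\|_\omega+8\|\hat\mu-\mu\|_\omega^2\le\eta'/2.$$
By (1), $\nu'$ then has mass at most 4. If no selection exists or the mass exceeds 4, we stop and output 0.

There are fewer than $R$ stages, and the stage at level $\eta'$ takes at most $Cn^2R^2\log(R/\varepsilon)/\eta'$ readings. Summing the failure probabilities and the geometric series of costs proves the lemma. ∎

*Proof of Theorem 4.1.* (a) Put $\sigma=\min(\tau,\sqrt n)$, and let $\eta$ be the largest of $1,\frac12,\frac14,\dots$ that is at most $\sigma/\tau$. Then $R\le CL$. If $\eta=1$, take $\nu=0$. Otherwise $\sigma=\sqrt n$, and Lemma 4.4 supplies $\nu$ in time $Cn^2L^4/\eta\le Cn\tau\sigma L^4$.

Form the layers for $\nu$ and $\eta$. Using fresh measurements, apply Theorem 3.3 with $\Gamma=2nR$, $K=128$ and $\beta=56R\eta$. Then $B\le C\sigma L$, so this stage takes time at most $Cn\tau\sigma L^3$. The pilot fails with probability at most $\varepsilon/2$. Given any successful pilot, Lemma 4.3 shows that the output law is within $\varepsilon/2$ of $Q_{T\mu}$.

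(b) Form the layers for $\nu=P\Lambda^0$ and $\eta=1/\tau$. On $A_r$ we have $\mu\le\nu\le2M_rw^r$, so (7) gives $q_i\le8\omega_i$. Except possibly on a last layer of $\omega$-mass $\eta$, we have $\omega_i\le2\nu_i\le2\kappa\mu_i$. Thus (5) holds with $K=16\kappa$ and $\beta=8\eta$, and Theorem 3.3 applies with $B\le C\kappa L$.

(c) Take $\nu=0$ and $\eta=1$. There is one layer, and $\omega$ is a probability vector. The average $\hat\mu$ of $m=\lceil128n^2\tau^2\rceil$ copies of $X$ is obtained nonadaptively. By (9), $E\|\hat\mu-\mu\|_1\le E\|\hat\mu-\mu\|_\omega\le1/\tau$. Output a sample from $Q_{T\hat\mu^+}$ and apply (2). ∎

## 5. LOWER BOUNDS

The following bounds hold for arbitrary filters, binary or not, and arbitrary processing of the counts.

**Theorem 5.1.** *(a) For all $n\ge C$ and $T\ge C$, there is a matrix $P$ of $n$ spectra on at most $n^4$ bins such that*
$$t_{1/10}(P,T,\Delta)\ge c\,nT\min\Big(T,\sqrt{n/\log^3n}\Big).$$

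*(b) If $P$ has linearly independent columns and $\Lambda^0\in\Delta$ has positive entries, then for all $T\ge T_0(P,\Lambda^0)$,*
$$t_{1/10}\big(P,T,[\Lambda^0/2,\Lambda^0]\big)\ge c\,nT.$$

*(c) For $n\ge C$ and $C\le T\le e^{c\sqrt n}$, there is a matrix of $n$ spectra for which every nonadaptive strategy that emulates with accuracy $1/10$ on $\Delta$ needs time at least $c\,nT^2$.*

All three parts use one observation. Suppose a strategy has accuracy $1/10$ at two rate vectors $\mu$ and $\mu'$, and let $\mathbb P$ and $\mathbb P'$ be the corresponding laws of its record. By (2), the triangle inequality and data processing,
$$Th(\mu,\mu')\ge5\quad\Longrightarrow\quad \mathrm{TV}(\mathbb P,\mathbb P')\ge0.7.\tag{10}$$

We bound the information in the record one coordinate at a time, a standard method for interactive protocols [17]. The relative entropy between Poisson laws with means $\lambda$ and $\lambda'$ is
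$$\psi(\lambda,\lambda')=\lambda\log(\lambda/\lambda')-\lambda+\lambda'\le(\lambda-\lambda')^2/\lambda'.$$

**Lemma 5.2.** *Let $\zeta\in\{0,1\}^k$ have independent coordinates. Run a strategy at rates $\mu^\zeta$, and let $\mathbb P_\zeta$ be the conditional law of its record $Y$. Then the mutual information satisfies*
$$I(\zeta;Y)\le E\sum_st_s\sum_{j:\,\zeta_j=1}\psi\big(f_s\cdot\mu^\zeta,\ f_s\cdot\mu^{\zeta-\mathbf e_j}\big).$$
*If $\zeta'$ is an independent copy of $\zeta$, then $E\,\mathrm{TV}(\mathbb P_\zeta,\mathbb P_{\zeta'})\le\sqrt{2I(\zeta;Y)}$.*

*Proof.* Let $\zeta_{-j}$ denote the coordinates other than $j$. The chain rule and independence give $I(\zeta;Y)\le\sum_jI(\zeta_j;Y\mid\zeta_{-j})$. Mutual information is at most the mean relative entropy to any reference law. Using the law with $\zeta_j=0$ as reference bounds the $j$th term by $E[\zeta_j\,\mathrm{KL}(\mathbb P_\zeta\|\mathbb P_{\zeta-\mathbf e_j})]$. The chain rule over the successive measurements gives the first claim. For the second, compare both laws with $E\,\mathbb P_\zeta$ and use the inequalities of Pinsker and Jensen. ∎

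*Proof of Theorem 5.1(b).* Put $\nu=\frac34P\Lambda^0$. Choose $y_1,\dots,y_n$ so that the vectors $Py_a$ are orthonormal for the inner product $\sum_i x_ix_i'/\nu_i$. For $z$ uniform on $\{0,1\}^n$, let
$$\Lambda^z=\tfrac34\Lambda^0+\delta\sum_az_ay_a,\qquad \delta^2=54/(nT).$$
For large $T$, all these vectors lie in $[\Lambda^0/2,\Lambda^0]$, so $\frac23\nu\le\mu^z\le\frac43\nu$. Bessel's inequality gives
$$\sum_a(f\cdot Py_a)^2\le\sum_if_i^2\nu_i\le f\cdot\nu.$$
Hence Lemma 5.2 gives $I(z;Y)\le\frac32\delta^2t$ for any strategy with time $t$.

With probability at least $1/2$, independent copies $z$ and $z'$ differ in at least $n/2$ places. In that case $Th(\mu^z,\mu^{z'})\ge\frac3{16}T\delta^2\cdot\frac n2\ge5$. By (10) and Lemma 5.2, $0.35\le\sqrt{3\delta^2t}$, so $t\ge cnT$. ∎

For the other two parts we use $k$ faint analytes and $k$ possible bright interferents. The interferents that are present leave a fixed fraction of the bins unlit, and the spectrometer records the analytes there without interference. The single detector must either locate those bins or measure against the bright background.

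**Theorem 5.3.** *Let $0<\delta\le1$ and $b=\lceil80\log(12k/\delta)\rceil$, and suppose the integer $k$ satisfies $k\ge b^2$. There is a matrix of $2k$ spectra on $N=k\lceil4k^2/\delta\rceil$ bins with the following property. For $T\ge7200/\delta$, emulation with accuracy $1/10$ on $\Delta$ needs time at least*
$$c\,T\delta\min\big(k/\delta^2,\ k^2/b^3\big),$$
*and nonadaptive emulation needs time at least $c\,Tk/\delta$.*

*Proof.* The hypotheses imply $k/b\ge b\ge1000$.

*Construction.* Put $u_0=\delta/k$ and $m=\lceil4k/u_0\rceil$. We choose a list of $m$ words of length $b$ in the alphabet $\{1,\dots,k\}$. Let $\chi_j(x)$ be the number of times the letter $j$ occurs in word $x$. We require three properties.

- (W1) For each $j$, the average of $\chi_j$ over the list lies in $[b/(2k),2b/k]$.
- (W2) For each set $J$ of at least $k/10$ letters, at most a fraction $u_0/2$ of the words have $\sum_{j\in J}\chi_j(x)<b/20$.
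- (W3) Each set of at most $2k/b$ letters is avoided by at least a fraction $1/20$ of the words.

Choose the words independently and uniformly. By Chernoff's bound, (W1) fails with probability at most $2ke^{-kb/2}$. For a fixed $J$, a word is exceptional in (W2) with probability at most $e^{-b/80}\le u_0/12$. So (W2) fails for this $J$ with probability at most $(e/6)^{mu_0/2}\le2^{-2k}$. A word avoids a fixed set in (W3) with probability at least $(1-2/b)^b\ge0.13$. By Hoeffding's inequality, (W3) fails for this set with probability at most $e^{-m/100}$. A union bound over at most $2^k$ sets in each case shows that a suitable list exists.

The bins are the pairs $(a,x)$, where $1\le a\le k$ and $x$ runs over the list. Analyte $a$ has the uniform spectrum on the bins with first coordinate $a$. Interferent $j$ has spectrum proportional to $\chi_j(x)$. For a set $\theta$ of letters and $z\in\{0,1\}^k$, consider the mixture with rates
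$$\mu^{\theta,z}_{(a,x)}=\frac1N\Big(\delta(1+z_a)+\sum_{j\in\theta}\chi_j(x)\Big).$$

If $|\theta|\le2k/b$, then (W1) bounds the total rate by 6. Multiplying the rates by $1200/(T\delta)\le1/6$ then gives a mixture in $\Delta$. After rescaling time, an emulator with time $t$ becomes a strategy with time $t'=1200t/(T\delta)$. At the rates $\mu^{\theta,z}$ with $|\theta|\le2k/b$, it emulates exposure $T'=1200/\delta$. We can run it for all $\theta$, and we write $\mathbb P_{\theta,z}$ for the law of its record.

Suppose, for a contradiction, that $t'\le10^{-4}k/\delta^2$, and that either $t'\le10^{-4}k^2/b^3$ or the strategy is nonadaptive. Let $\theta$ contain each letter independently with probability $1/b$. Let $z$ and $z'$ be uniform and independent of each other and of $\theta$. For a filter $f$, define
$$u_a=\frac1N\sum_xf_{(a,x)},\qquad u=\sum_au_a,\qquad \lambda_j=\frac1N\sum_{a,x}f_{(a,x)}\chi_j(x).$$
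Then $u_a\le1/k$ and $\lambda_j\le\min(2b/k,bu)$. The rate passed by $f$ is
$$\lambda=\delta\sum_a(1+z_a)u_a+\sum_{j\in\theta}\lambda_j.$$
Call $f$ *wide* if $u\ge u_0$. Call it *dark for $\theta$* if it is wide and $\sum_{j\in\theta}\lambda_j<u/80$.

*Step 1: a fixed filter is rarely dark.* Let $f$ be wide, and put $J=\{j:\lambda_j<bu/(40k)\}$. Then $\sum_{j\in J}\lambda_j<bu/40$. If $|J|\ge k/10$, then (W2) would give
$$\sum_{j\in J}\lambda_j\ge(u-u_0/2)\,b/20\ge bu/40.$$
Hence more than $0.9k$ letters lie outside $J$. If $\theta$ contains at least $k/(2b)$ of them, then $f$ is not dark. Chernoff's bound gives
$$\Pr(f\text{ is dark for }\theta)\le e^{-k/(12b)}.\tag{11}$$

*Step 2: the strategy spends little time on dark filters.* Fix $z$. Let $\mathcal E$ be the event that the total time spent on filters dark for $\theta$ exceeds 1. Note that $t'\le k/\delta^2\le e^{b/40}\le e^{k/(24b)}$. By (11) and Markov's inequality, $\mathcal E$ has probability at most $e^{-k/(24b)}$ under the product of the marginal laws of $\theta$ and $Y$. For a nonadaptive strategy, the same bound holds under the true law.

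For an adaptive strategy, we apply Lemma 5.2 to the indicator vector of $\theta$. The terms $\psi(\lambda,\lambda-\lambda_j)$ with $j\in\theta$ and $\lambda_j\le\lambda/2$ sum to at most
$$\sum_{j\in\theta}2\lambda_j^2/\lambda\le4b/k.$$
At most one $j\in\theta$ has $\lambda_j>\lambda/2$. For it, $\lambda<4b/k$ and $\lambda-\lambda_j\ge\delta u$, so its term is at most $(4b/k)\log(1+b/\delta)$. Since $1+\log(1+b/\delta)\le b$, we obtain $I(\theta;Y)\le4t'b^2/k$. Data processing for the indicator of $\mathcal E$ now gives
$$\Pr(\mathcal E)\le\frac{I(\theta;Y)+\log2}{k/(24b)}\le\frac{96t'b^3}{k^2}+\frac{17b}k\le0.03.$$
Thus $\Pr(\mathcal E)\le0.03$ in both cases, for every $z$.

*Step 3: the record says little about the analytes.* Fix $\theta$. Modify the strategy so that it stops just before any measurement that would take its time on dark filters above 1. Outside $\mathcal E$, the record is unchanged. Apply Lemma 5.2 to $z$ and the modified strategy. For a nonzero filter, the inner sum is at most
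$$\frac{\delta^2\sum_au_a^2}{\delta u+\sum_{j\in\theta}\lambda_j}\le\frac{\delta^2u\min(u,1/k)}{\delta u+\sum_{j\in\theta}\lambda_j}.$$
This is at most $\delta u\le\delta^2/k$ if the filter is not wide. It is at most $80\delta^2/k$ if the filter is wide but not dark, and at most $\delta/k$ if the filter is dark. So the modified record carries information at most $80t'\delta^2/k+\delta/k\le0.01$ about $z$. Averaging over $\theta$ and using Step 2, we get
$$E\,\mathrm{TV}(\mathbb P_{\theta,z},\mathbb P_{\theta,z'})\le\sqrt{0.02}+2(0.03)<0.21.\tag{12}$$

*Step 4: the spectrometer distinguishes the analytes.* With probability at least $\frac12(1-e^{-k/(3b)})>0.49$, we have $|\theta|\le2k/b$ and the vectors $z$ and $z'$ differ in at least $k/2$ places. Summing only over bins whose words avoid $\theta$, we then obtain from (W3)
$$T'h(\mu^{\theta,z},\mu^{\theta,z'})\ge\frac{1200}\delta\cdot\frac12\cdot\frac1{20}\cdot\delta(\sqrt2-1)^2>5.$$
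By (10), the left side of (12) is at least $0.7\cdot0.49>0.34$. This contradiction proves the theorem. ∎

*Proof of Theorem 5.1(a) and (c).* Let $k=\lfloor n/2\rfloor$, adding an unused species if $n$ is odd.

For (a), take $\delta=\max\big(7200/T,\sqrt{(\log^3k)/k}\big)$. For large $n$ and $T$, we have $k^{-1/2}\le\delta\le1$, $b\le C\log k$ and $b^2\le k$. Also $k/\delta^2\le Ck^2/b^3$ and $N\le5k^{7/2}\le n^4$. Theorem 5.3 gives $t\ge cTk/\delta$, which is the stated bound.

For (c), take $\delta=7200/T$. The assumed ranges of $n$ and $T$ ensure $\delta\le1$ and $b^2\le k$. The nonadaptive bound in Theorem 5.3 gives $t\ge cnT^2$. ∎

## 6. DISCUSSION

Any procedure applied to the emulated spectrum has, at each $\Lambda$, a distribution within $\varepsilon$ of the one it has on ideal data. Error probabilities, coverage probabilities and risks for losses in $[0,1]$ therefore change by at most $\varepsilon$. For the squared error used in [2], this controls tail probabilities and truncated means, though not the untruncated mean.

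A particular task may cost much less than emulation. The proof of Theorem 5.3 identifies a task that requires the full cost: distinguishing patterns of trace analytes when the interferents are identified only after the measurement, for example by a separate assay. A stored full spectrum can be reexamined in the unlit bins, while the filtered counts have already merged those bins with bright ones.

A device that splits the light among $d$ counters can be imitated by one counter that uses the $d$ filters in turn. The lower bounds therefore hold for such a device with $c$ replaced by $c/d$. In particular, the complementary filters of [18] do not change the exponent $3/2$.

Theorem 4.1 also applies to distributed inference. When the total rate is 1, using a binary filter for time $s$ amounts to asking one binary question about each of a Poisson number of fresh samples, with mean $s$. Take $T$ to be a large multiple of $m$ and put the synthetic photons in random order. This simulates $m$ samples from an unknown mixture of $n$ known distributions, to any fixed accuracy, from $nm\min(m,\sqrt n)$ one-bit messages up to logarithms. Unlike the protocol of [7], ours is interactive and approximate, but its cost does not depend on the alphabet.

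We have not determined the sharp logarithmic factors, the sharp dependence on $\varepsilon$, or the least number of filter changes.

## 7. CONCLUSION

In the Poisson model with free filter switching, one photon counter with adaptive binary filters can reproduce the data of an ideal spectrometer for every mixture of $n$ known species with bounded total rate. At accuracy $1/10$, for large $n$ and $T$, the worst-case slowdown is $n\min(T,\sqrt n)$ up to logarithms. A factor $n$ suffices when the rates are known to within a factor of two, so the remaining factor is the worst-case cost of not knowing the mixture.
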